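# Online Ranking by Sliding Blocks: A Short Proof of the PRank Mistake Bound

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Crammer and Singer's mistake bound for the online ranking algorithm PRank. An update slides a block of thresholds into a gap next to the current score. This one observation shows both that the thresholds stay in order and that the number of moved thresholds is at least the ranking loss. Expanding a single squared distance then gives the bound. The same argument covers inseparable data, and it removes the factor $k-1$ from the bound when all $k$ ranks occur.

## 1 Introduction

In online ranking, a learner sees instances one at a time and guesses a rank in $\{1,\ldots,k\}$ for each, such as the number of stars a viewer will give a film. It then learns the true rank and pays the absolute difference. The PRank algorithm (Crammer & Singer, 2001, 2005) guesses by comparing a linear score with $k-1$ thresholds. Its main guarantee is that the total loss is at most $(k-1)(R^2+1)/\gamma^2$ whenever the instances have norm at most $R$ and some unit-norm rule ranks them with margin $\gamma$.

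The original proof has three stages. A case analysis of adjacent thresholds shows that their order is preserved. The loss is then identified with the number of updated thresholds. Finally, following Novikoff (1962), upper and lower bounds on the norm of the learned rule are accumulated separately and joined by the Cauchy-Schwarz inequality.

We replace the first two stages by one observation about blocks of thresholds, which needs no case analysis, even when the score equals a threshold. For the third stage we track one quantity instead of two. The complete proof consists of lemma 1 and theorem 1 below and invokes no outside result.

Section 2 recalls the algorithm, and section 3 gives the proof. Section 4 uses the blocks to sharpen the bound, and section 5 concludes.

Several earlier works are close to ours. Li and Lin (2006; see also Lin & Li, 2012) view PRank as a perceptron on extended examples, which ties its mistake bound to the binary one. We use their extended vectors. A full proof along that route must still handle simultaneous updates and the order of the thresholds. Manwani (2018) extends the original analysis, with all three stages, to interval labels. The briefest derivation we know is that of Milidiú and Rocha (2019), who write the update as the move of one block and recognize a structured perceptron. They take the order of the thresholds as given and appeal to a general bound stated without proof. Their update can also differ from PRank's when the score equals a threshold. Our point is that the block description, adjusted for such ties, itself proves that the order is preserved.

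Two other ingredients are borrowed. The use of integrality of the thresholds is Crammer and Singer's. Tracking the distance to a scaled solution is a classical way to prove perceptron convergence (Duda & Hart, 1973). It also underlies online gradient descent (Zinkevich, 2003), in which form Chaudhuri and Tewari (2015) and Manwani (2018) apply it to surrogate ranking losses.

## 2 The PRank Algorithm

Fix $k\ge2$. A *ranking rule* is a vector $\bar v=(\bar w,\bar b)\in\mathbb R^n\times\mathbb R^{k-1}$, and $b_1,\ldots,b_{k-1}$ are its thresholds. We also write $b_0=-\infty$ and $b_k=\infty$; these two are not coordinates of $\bar v$. Norms are Euclidean, and $\bar e_r$ is the $r$th unit vector of $\mathbb R^{k-1}$. We mark the round by a superscript $t$ only when necessary.

A rank $y$ determines the signs $y_r=+1$ for $r<y$ and $y_r=-1$ for $r\ge y$. PRank starts from $\bar v=0$ and treats each example $(\bar x,y)$ as follows.

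1. Compute the score $s=\bar w\cdot\bar x$ and predict $\hat y=\min\{r: s<b_r\}$.
2. If $\hat y\ne y$, let $E=\{1\le r\le k-1: y_r(s-b_r)\le0\}$. Otherwise let $E=\emptyset$.
3. Replace $\bar v$ by $\bar v+\bar z$, where
$$\bar z=\sum_{r\in E}y_r\,(\bar x,-\bar e_r).$$

Thus each threshold with index in $E$ changes from $b_r$ to $b_r-y_r$. For any rule $\bar v'=(\bar w',\bar b')$, the definition of $\bar z$ gives
$$\bar v'\cdot\bar z=\sum_{r\in E}y_r(\bar w'\cdot\bar x-b'_r). \tag{2.1}$$

As an illustration, take $\bar b=(-2,0,0,1,3)$, $s=-1/2$, and $y=5$. Then $\hat y=2$ and $E=\{2,3,4\}$, and the thresholds change as follows:
$$(-2,\ \underline{0,\ 0,\ 1},\ 3)\ \longrightarrow\ (-2,\ \underline{-1,\ -1,\ 0},\ 3).$$
The underlined block has three members, one for each unit of loss. The only gap that shrinks is the one containing the score, and that gap cannot have length zero.

## 3 Analysis

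We first show that every update behaves like the illustration, except that a tie may set two blocks in motion.

**Lemma 1 (sliding blocks).** *On any input sequence, the thresholds of PRank remain in nondecreasing order, and $|\hat y-y|\le|E|$ on every round.*

**Proof.** The thresholds start at zero and move in unit steps, so they are integers. Rounds without a mistake are trivial. By induction, consider a round with a mistake that begins with ordered thresholds. Let $p=\min\{r:s\le b_r\}$. Then $p\le\hat y$ and
$$b_{p-1}<s\le b_p,\qquad b_{\hat y-1}\le s<b_{\hat y}. \tag{3.1}$$
Since the thresholds are ordered, $E$ consists of two blocks, either of which may be empty:
$$b_r\text{ is lowered for }p\le r<y,\qquad b_r\text{ is raised for }y\le r<\hat y. \tag{3.2}$$
Hence $|E|\ge\max\{y-p,\ \hat y-y\}\ge|\hat y-y|$.

Each block slides rigidly by one unit, away from the other. It can therefore break the order only by passing the stationary threshold just ahead of it, which is $b_{p-1}$ for the first block and $b_{\hat y}$ for the second. By equation 3.1, the gap to that threshold is positive, and by integrality it is at least 1. So the order is preserved. ∎

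We can now prove theorem 1 of Crammer and Singer (2005), including the slightly sharper constant that appears at the end of their proof.

**Theorem 1 (mistake bound).** *Run PRank on examples $(\bar x^t,y^t)\in\mathbb R^n\times\{1,\ldots,k\}$, $t=1,\ldots,T$, with $\|\bar x^t\|\le R$. Suppose that a unit-norm rule $\bar v^*=(\bar w^*,\bar b^*)$ satisfies $y^t_r(\bar w^*\cdot\bar x^t-b^*_r)\ge\gamma>0$ for all $t$ and all $1\le r\le k-1$. Then*
$$\sum_{t=1}^T|\hat y^t-y^t|\ \le\ \frac{(k-1)R^2+1}{\gamma^2}\ \le\ (k-1)\frac{R^2+1}{\gamma^2}.$$

**Proof.** Put $c=(k-1)R^2+1$ and $\bar u=(c/\gamma)\bar v^*$. Consider any round, and let $m=|E|\le k-1$. By equation 2.1, the definition of $E$ gives $\bar v\cdot\bar z\le0$, and the margin assumption gives $\bar u\cdot\bar z\ge cm$. Also, $\|\bar z\|^2\le m^2R^2+m\le cm$. Therefore
$$\|\bar v-\bar u\|^2-\|\bar v+\bar z-\bar u\|^2=2\bar u\cdot\bar z-2\bar v\cdot\bar z-\|\bar z\|^2\ \ge\ cm. \tag{3.3}$$
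By lemma 1, the squared distance from $\bar v$ to $\bar u$ thus falls by at least $c$ for each unit of loss. It starts at $c^2/\gamma^2$ and is never negative, so the total loss is at most $c/\gamma^2$. ∎

The original proof asserts the equality $|E|=|\hat y-y|$, which can fail at a tie. For $k=3$ and $y^1=2$, the first round has loss 1 but $E=\{1,2\}$. The inequality in lemma 1 is all that is needed.

For later use, note that the identity in equation 3.3 and the inequality $\bar v\cdot\bar z\le0$ require no margin assumption. Summing over the rounds gives, for every input sequence and every vector $\bar u$,
$$\sum_{t=1}^T\left(2\bar u\cdot\bar z^t-\|\bar z^t\|^2\right)\le\|\bar u\|^2. \tag{3.4}$$
Another choice of $\bar u$ yields theorem 2 of Crammer and Singer (2005), the ranking analogue of a bound of Freund and Schapire (1999).

**Theorem 2 (inseparable data).** *Run PRank on any sequence with $\|\bar x^t\|\le R$. For a unit-norm rule $\bar v^*$ and any $\gamma>0$, put*
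$$d^t=\max\Big\{0,\ \gamma-\min_{1\le r<k} y^t_r(\bar w^*\cdot\bar x^t-b^*_r)\Big\},\qquad D=\Big(\sum_t(d^t)^2\Big)^{1/2}.$$
*Then*
$$\sum_{t=1}^T|\hat y^t-y^t|\le(k-1)\frac{\big(D+\sqrt{R^2+1}\big)^2}{\gamma^2}.$$

The appendix derives this directly, without the usual embedding into a space of higher dimension.

## 4 A Sharper Bound When All Ranks Occur

In general, the factor $k-1$ in theorem 1 is needed. Let $\bar x^t$ be $R$ times the $t$th unit vector of $\mathbb R^T$, and let the ranks alternate $1,k,1,k,\ldots$. Every score is zero, the thresholds alternate between all 0 and all 1, and every round costs $k-1$. The rule with $w^*_t=(-1)^t/\sqrt T$ and $\bar b^*=0$ has margin $\gamma=R/\sqrt T$. The total loss is therefore exactly $(k-1)R^2/\gamma^2$.

This example omits the intermediate ranks. When they are present, the factor disappears, even for the squared loss. We have not seen the following bound stated elsewhere.

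**Theorem 3 (squared loss bound).** *In the setting of theorem 1, suppose that each of the ranks $2,\ldots,k-1$ occurs in the sequence. Then*
$$\sum_{t=1}^T(\hat y^t-y^t)^2\le\frac{R^2+1}{\gamma^2}.$$

**Proof.** For $2\le r\le k-1$, an instance $\bar x$ of rank $r$ satisfies $b^*_{r-1}+\gamma\le\bar w^*\cdot\bar x\le b^*_r-\gamma$. Hence $b^*_r-b^*_{r-1}\ge2\gamma$. It follows that for any example $(\bar x,y)$, the $\ell$th threshold on either side of the correct interval, with index $r=y-\ell$ or $r=y+\ell-1$, satisfies
$$y_r(\bar w^*\cdot\bar x-b^*_r)\ge(2\ell-1)\gamma.$$

Let $i$ and $j$ be the sizes of the blocks in equation 3.2, with $i=j=0$ on a round without a mistake, and put $q=i^2+j^2$. The first $i$ odd numbers sum to $i^2$, so equation 2.1 gives $\bar v^*\cdot\bar z\ge\gamma q$. Moreover,
$$\|\bar z\|^2=(i-j)^2\|\bar x\|^2+i+j\le(R^2+1)\,q.$$
Equation 3.4 with $\bar u=\big((R^2+1)/\gamma\big)\bar v^*$ now gives $\sum_t q^t\le(R^2+1)/\gamma^2$. Finally, the proof of lemma 1 shows that $|\hat y-y|\le\max\{i,j\}$, so $(\hat y-y)^2\le q$. ∎

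## 5 Conclusion

The mistake bound of PRank rests on two facts. A block of thresholds always has room to slide, and every threshold that moves reduces the squared distance to a fixed target by a fixed amount or more. The first fact depends on the thresholds taking steps of equal size. It would be interesting to know whether an equally brief argument preserves the order in Crammer and Singer's norm-optimized variant, where the steps differ.

## Appendix: Technical Proofs

**A.1 Proof of Theorem 2.** Let $m^t=|E^t|$, $M=\sum_t m^t$, and $c=(k-1)R^2+1$. By lemma 1 it suffices to bound $M$, and we may assume $M>0$. As in the proof of theorem 1, $\sum_t\|\bar z^t\|^2\le cM$.

Equation 2.1 gives $\bar v^*\cdot\bar z^t\ge m^t(\gamma-d^t)$. Since $\sum_t(m^t)^2\le(k-1)M$, the Cauchy-Schwarz inequality gives $\sum_t m^td^t\le D\sqrt{(k-1)M}$. Taking $\bar u=\sqrt{cM}\,\bar v^*$ in equation 3.4, we obtain
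$$2\sqrt{cM}\,\Big(\gamma M-D\sqrt{(k-1)M}\Big)\le2cM.$$
Dividing by $2M\sqrt c$ and rearranging,
$$\gamma\sqrt M\ \le\ D\sqrt{k-1}+\sqrt c\ \le\ \sqrt{k-1}\,\Big(D+\sqrt{R^2+1}\Big).$$
Squaring proves the theorem. ∎
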